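\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\Cd}{\mathcal C_d}
\newcommand{\Dd}{\mathcal D_d}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\f}{\mathbf f}
\newcommand{\e}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator*{\av}{av}

\title{How many noise-free samples determine the ANOVA index set?}
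\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ANOVA-boosting learns which variables of a high-dimensional function interact, and draws random Fourier features only for these. We determine how many noise-free random samples this selection requires as the dimension $d$ grows. The function has at most $K$ maximal ANOVA terms, of order at most $q$ and variance at least $\eps$, and its components have bounded $\mathcal F(\rho)$-norm. Here $K$, $q$ and a small $\eps>0$ are fixed. For a Gaussian feature density $\rho$, the minimax probability of finding the index set jumps from $0$ to $1$ at
\[
K\,(q!)^{-\frac1{q+1}}\Big(2(q+1)^2\,\frac{\log d}{\log\log d}\Big)^{\frac q{q+1}}
\]
samples. The threshold is the same for all sampling densities whose low-dimensional marginals obey fixed bounds, even for dependent inputs. For feature densities with tails $|\omega|^{-2s}$, the order is $\log d/\log\log d$ if $s>3/4$, but $\log d$ if $1/2<s<3/4$.

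The algorithm of Potts and Weidensager for independent inputs is exponentially far from this limit. With Gaussian features, uniform or normal inputs and $q\ge2$, it can fail with $O(d^{q-1})$ samples, whatever variance threshold is used.
\end{abstract}

\section{Introduction}
A model fitted to high-dimensional data is easier to interpret, and often more accurate, if it contains only the variables and interactions that matter. The analysis of variance (ANOVA) decomposition $f=\sum_{u\subseteq[d]}f_u$ makes this precise. The structure of $f$ is recorded by the family $U$ of maximal sets $u$ with $f_u\ne0$, which we call its ANOVA index set.

We work with scattered data. The nodes $\X=(x^{(m)})_{m=1}^M$ are drawn independently from an unknown density $\mu$ on $\R^d$, and we observe the exact values $\f=(f(x^{(m)}))_{m=1}^M$ of a real function $f$. Data of this kind arise when a deterministic simulation is run at random inputs.

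A random Fourier feature model approximates $f$ by a combination of exponentials $e_\omega(x)=\e^{\im\langle\omega,x\rangle}$, with frequencies drawn from a density $\rho$. Its error is usually analysed in the class $\mathcal F(\rho)$ of functions whose Fourier transform is dominated by $\rho$, see \cite{RR,Ha}. Potts and Weidensager \cite{PW} proposed to estimate $U$ first and then to draw only frequencies supported on members of $U$. They call this ANOVA-boosting. Their error bounds hold for a given index set, while the success of the selection from few samples is shown numerically. We ask how few samples any method can use for the selection, and how close ANOVA-boosting comes.

Section~\ref{sec:set} states the problem and the thresholds. The lower and upper bounds are proved in Sections~\ref{sec:low} and~\ref{sec:up}. Section~\ref{sec:boost} analyses the boosting algorithm.

\subsubsection*{Main contributions}
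All results concern $d\to\infty$ with the number, order and minimal variance of the maximal terms fixed.
\begin{itemize}
\item For Gaussian $\rho$ we find the minimax sample size, including its leading constant (Theorem~\ref{thm:gauss}). It is of smaller order than $\log d$. It depends neither on the bandwidth of $\rho$, nor on the small variance bound, nor on the choice of $\mu$ within the class of Definition~\ref{def:mu}.
\item For the tensor-product densities of \cite{PW} with $s\neq3/4$ we find the order of the minimax sample size (Theorem~\ref{thm:poly}). It changes at $s=3/4$, below which $\mathcal F(\rho)$ contains singular staircase functions.
\item For Gaussian features and uniform or normal inputs, the first selection step of \cite[Algorithm~1]{PW} can rank the interactions of order $q\ge2$ wrongly when $M=O(d^{q-1})$. The exponent $q-1$ is sharp for that step (Theorem~\ref{thm:boost}).
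\end{itemize}

\subsubsection*{Related work}
\begin{itemize}
\item With noise and a fixed number of relevant variables, selection takes of order $\log d$ samples, as shown by Comminges and Dalalyan \cite{CD}. Exact data are therefore essential for our smaller thresholds.
\item Exact data have mostly been studied with nodes that the algorithm may choose, for H\"older or finitely differentiable functions. The bounds are $O(\log d)$ for functions of few variables \cite{DPW}, $O(\log^3d)$ for pairwise interactions \cite{TKGK}, and $O(\log^2d)$ for interactions of any fixed order under a disjointness condition \cite{TV}. We know of no earlier sharp threshold for these nonparametric models with exact data at random nodes.
\item Covering numbers were used in \cite{ADHT,AC} to bound the probability that a smooth function passes through many random points. Lemma~\ref{lem:exclude} follows this idea. For a single Gaussian kernel, covering numbers are estimated in \cite{Ku} and Gram determinants in \cite{PK}. We need matching leading constants for sums of several terms, and prove these estimates directly.
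\item Kernel methods need about $d^q$ samples to fit terms of degree $q$ \cite{GMMM}. Zhu et al.\ \cite{ZDDF} show that statistics of an inner-product kernel fit already reveal the variables of such terms from $d^{q-1+\delta}$ samples. Parts (a) and (c) of Theorem~\ref{thm:boost} are analogues of these facts. Part (b) is a converse for ANOVA-boosting, valid for any number of features.
\end{itemize}

\subsubsection*{Definitions and Notation}
We write $[d]=\{1,\dots,d\}$ and $x_u=(x_i)_{i\in u}$, and $\mu_u$ is the marginal density of $x_u$. A family $U$ of sets is \emph{anti downward closed} if no member contains another. Its downward closure is $\underline U$. As in \cite{PW}, the feature density is a product $\rho_u=\rho^{\otimes u}$, where $\rho$ is one of
\[
\rho_{\mathcal N}(\omega)\propto\e^{-\omega^2/(2\sigma^2)},\qquad
\rho^s_\Pi(\omega)\propto(1+\omega^2/\sigma^2)^{-s},\qquad\sigma>0,\ s>\tfrac12 .
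\]
The Cauchy density is $\rho_\Pi^1$. The kernel is $\kappa(t)=\int\e^{\im\omega t}\rho(\omega)\dx\omega$. The unit ball $\B_u$ of $\mathcal F(\rho_u)$ consists of the real-valued functions
\[
g(x_u)=\int\alpha(\omega)\,\e^{\im\langle\omega,x_u\rangle}\rho_u(\omega)\dx\omega,\qquad|\alpha|\le1,
\]
and $\B_\varnothing=[-1,1]$. For a univariate function $h$ we put $h^{\otimes u}(x)=\prod_{i\in u}h(x_i)$. Lebesgue measure is written $|\cdot|$, and $\log^-t=\max(0,-\log t)$. Constants $c,C>0$ may depend on all fixed parameters, but not on $d$ or $M$.

\section{The ANOVA index set for possibly dependent input variables}\label{sec:set}
Fix integers $q,K\ge1$ and numbers $\eps>0$ and $0<b\le1\le B$. Put $k=Kq$. Unless stated otherwise, the ANOVA terms $f_u$ and the norm $\|\cdot\|_2$ refer to the uniform measure on $[0,1]^d$.

\begin{definition}
An anti downward closed family $U$ is \textbf{admissible} if it consists of between $1$ and $K$ nonempty subsets of $[d]$, each of size at most $q$. The class $\Cd$ consists of all functions
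\[
f=\sum_{v\in\underline U}g^{v},\qquad g^{v}\in\B_v,\qquad\|f_u\|_2^2\ge\eps\ \text{ for all }u\in U,
\]
with $U$ admissible. We write $U(f)=U$ and $S(f)=\bigcup_{u\in U}u$.
\end{definition}

The members of $U(f)$ are the maximal sets $u$ for which the mixed difference of $f$ in the variables $x_u$ does not vanish identically. So $f$ determines $U(f)$, and the cube serves only to measure the size of a term. We will use that
\begin{equation}\label{eq:var}
\int_{[0,1]^{d-1}}\operatorname{Var}_{x_i}f=\sum_{u\ni i}\|f_u\|_2^2\ge\eps\qquad\text{for }i\in S(f).
\end{equation}
Since $\rho$ has a finite moment of some positive order, the functions in $\B_v$ with $|v|\le q$, and hence those in $\Cd$, are uniformly bounded and uniformly H\"older continuous.

\begin{definition}\label{def:mu}
The class $\Dd$ consists of the densities $\mu$ with $\E x_i^2\le B$ for all $i$ and
\[
b\,\mathbf 1_{[0,1]^S}\le\mu_S\le B\qquad\text{for all }S\subseteq[d]\text{ with }1\le|S|\le2k .
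\]
\end{definition}

\begin{example}
For suitable $b$ and $B$ independent of $d$, this class contains the uniform density on $[0,1]^d$. It also contains the centred normal densities with unit variances and covariance matrix $\succeq c\,\mathbf I$. An instance is the equicorrelated model $\frac45\mathbf I+\frac15\mathbf 1\mathbf 1^\top$ of \cite{PW}.
\end{example}

An estimator is a measurable, possibly randomized, map $(\X,\f)\mapsto\hat U$. We say that $M=M(d)$ samples \textbf{suffice} if
\[
\sup_{\hat U}\ \inf_{\mu\in\Dd}\ \inf_{f\in\Cd}\P\big(\hat U=U(f)\big)\to1,
\]
and that they \textbf{fail} if
\[
\sup_{\mu\in\Dd}\ \sup_{\hat U}\ \inf_{f\in\Cd}\P\big(\hat U=U(f)\big)\to0 .
\]
Thus failure holds for every $\mu\in\Dd$, even if $\mu$ is known. Both notions are monotone in $M$, because samples can be discarded. In the next two theorems we assume $\eps\le\eps_0$, where $\eps_0>0$ depends only on $q$ and $\rho$.

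\begin{theorem}\label{thm:gauss}
Let $\rho=\rho_{\mathcal N}$ and
\[
M^*=K\,(q!)^{-\frac1{q+1}}\Big(2(q+1)^2\,\frac{\log d}{\log\log d}\Big)^{\frac q{q+1}} .
\]
For every $\gamma\in(0,1)$, $(1+\gamma)M^*$ samples suffice and $(1-\gamma)M^*$ samples fail.
\end{theorem}

For additive models, that is $q=1$, this reads $M^*=K\sqrt{8\log d/\log\log d}$.

\begin{theorem}\label{thm:poly}
Let $\rho=\rho^s_\Pi$ and
\[
M^\circ=\begin{cases}\log d/\log\log d,&s>3/4,\\ \log d,&1/2<s<3/4.\end{cases}
\]
There are $c,C>0$ such that $CM^\circ$ samples suffice and $cM^\circ$ samples fail.
\end{theorem}

Theorem~\ref{thm:gauss} comes from a comparison of volumes. For a polynomial degree $n$ put
\begin{equation}\label{eq:Lambda}
M_n=K\binom{n+q}q,\qquad
\Lambda_n=\frac K2\sum_{a\in\mathbb N_0^q,\ |a|\le n}|a|\log n=\frac{q}{2(q+1)}\,M_n\,n\log n .
\end{equation}
Informally, with $M_n$ nodes the data vectors that one index set can explain fill a volume of about $\e^{-\Lambda_n}$. There are about $d^k$ index sets, and these volumes start to overlap when $\Lambda_n=k\log d$.

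If $M_n\sim tM^*$ for a fixed $t>0$, then $n\sim(q!M_n/K)^{1/q}$ and $\log n\sim\frac1{q+1}\log\log d$. Hence
\begin{equation}\label{eq:balance}
\Lambda_n\sim t^{1+1/q}\,k\log d .
\end{equation}
Since $M_{n+1}/M_n\to1$, monotonicity shows that it is enough to prove Theorem~\ref{thm:gauss} for sample sizes $M=M_n\sim(1\pm\gamma)M^*$. All estimates in the next two sections are uniform in $f\in\Cd$ and $\mu\in\Dd$.

\section{Lower bounds}\label{sec:low}
We use a standard counting argument for strong converses.

\begin{lemma}\label{lem:count}
Let $\mathcal U$ be a collection of admissible families and $\pi$ a finite measure on $\R^M$. For each $U\in\mathcal U$ let $f^U\in\Cd$ be a random function, independent of $\X$, with index set $U$. Suppose that for each $U$, with probability at least $1-\delta$ over $\X$, the conditional law of the data vector of $f^U$ given $\X$ is at most $\pi$. Then every estimator satisfies
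\[
\inf_{f\in\Cd}\P\big(\hat U=U(f)\big)\le\delta+\pi(\R^M)/|\mathcal U| .
\]
\end{lemma}
\begin{proof}
Condition on the internal randomness of the estimator. Its success probability for $f^U$ is at most $\delta+\E\,\pi\{y:\hat U(\X,y)=U\}$. For fixed $\X$ these sets are disjoint. Now average over $U$.
\end{proof}

\begin{lemma}\label{lem:dict}
Let each $U\in\mathcal U$ consist of disjoint sets, and let $h_1,\dots,h_L\in\bigcup_{u\in U}\B_u$ be given for each $U$. Suppose that, with probability at least $1-\delta$, the matrix $(h_l(x^{(m)}))_{m,l}$ has an $M\times M$ minor of modulus at least $\e^{-Z}$. If $\eps\le\eps_0$, then
\[
\inf_{f\in\Cd}\P\big(\hat U=U(f)\big)\le\delta+(CL)^M\e^Z/|\mathcal U| .
\]
\end{lemma}
\begin{proof}
Let $v_0\in(0,1]$ be the variance of $\kappa$ on $[0,1]$ and put $\tau=v_0^{q/2}/4$. With independent $\xi_l$, uniform on $[-1,1]$, define
\[
f^U=\frac12\sum_{u\in U}\kappa^{\otimes u}+\frac\tau L\sum_{l=1}^L\xi_lh_l .
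\]
The components lie in the balls $\B_u$, and $\|f^U_u\|_2\ge2\tau-\tau$ for $u\in U$. So $f^U\in\Cd$ if $\eps_0\le\tau^2$.

Condition on $\X$ and on the $\xi_l$ outside the minor. The data vector is then an affine image of a uniform vector on $[-1,1]^M$. It lies in $[-K,K]^M$ and has density at most $(L/(2\tau))^M\e^Z$. Apply Lemma~\ref{lem:count} with this multiple of Lebesgue measure on $[-K,K]^M$.
\end{proof}

\subsection{Gaussian features}
Let $U$ consist of $K$ disjoint sets of size $q$, with union $S$. Consider the $M_n$ functions
\[
\varphi_{u,a}(x)=x_u^a\,\e^{-\sigma^2\|x_u\|^2/4},\qquad u\in U,\ |a|\le n .
\]

\begin{lemma}\label{lem:det}
For $M=M_n$ with $n\geq1$, the determinant $\Delta=\det(\varphi_{u,a}(x^{(m)}))$ satisfies $\E\log^-|\Delta|\le CMn$.
\end{lemma}
\begin{proof}
Order the functions set by set, and for each set in increasing lexicographic order of $a$. Let $\Delta_m$ be the $m$-th leading principal minor, with $\Delta_0=1$. Condition on the first $m-1$ nodes, and assume inductively that $\Delta_{m-1}\ne0$. Then $\Delta_m/\Delta_{m-1}=\Phi(x^{(m)})$, where $\Phi$ is the $m$-th function minus a real combination of the earlier ones. It suffices to show that $\E\log^-|\Phi(x)|\le Cn$ for $x\sim\mu$, whatever the coefficients are.

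Let the $m$-th function be $\varphi_{u,a}$, and label the variables so that $u=[q]$. The functions belonging to other sets do not depend on $x_1$. Therefore
\[
\partial_1\Phi=Q(x_u)\,\e^{-\sigma^2\|x_u\|^2/4},
\]
where $Q$ is a polynomial with lexicographically leading term $-\frac{\sigma^2}2x_1x_u^a$.

Factor $Q$ as a polynomial in $x_1$, then factor its leading coefficient in $x_2$, and so on. Almost everywhere this writes $|Q|$ as $\sigma^2/2$ times $|a|+1$ factors $|x_i-\zeta|$, where $\zeta\in\mathbb C$ is a measurable function of $x_{i+1},\dots,x_q$. For $0<t\le1$ and $R=t^{-1/(k+1)}$, Definition~\ref{def:mu} gives
\[
\P(|x_i-\zeta|\le t)\le kBR^{-2}+2tB(2R)^{k-1}\le Ct^{2/(k+1)} .
\]
So each factor has $\E\log^-|x_i-\zeta|\le C$. Together with $\E\|x_u\|^2\le qB$, this yields $\E\log^-|\partial_1\Phi|\le Cn$.

To pass to $\Phi$ itself, note that on almost every line in direction $x_1$ it has at most $n+2$ intervals of strict monotonicity. In particular $\Phi\ne0$ almost everywhere. Put
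\[
Y=\e^{-\|x_S\|^2}\,|\partial_1\Phi|\,|\Phi|^{-1/2}\,\mathbf 1_{\{|\Phi|\le1\}} .
\]
Substitute $y=\Phi$ on each interval, and use $\int_{-1}^1|y|^{-1/2}\dx y=4$ and $\mu_S\le B$. This gives $\E Y\le Cn$. Finally, $\log Y\le Y$ implies
\[
\tfrac12\log^-|\Phi|\le Y+\|x_S\|^2+\log^-|\partial_1\Phi| ,
\]
and the right-hand side has expectation at most $Cn$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
Let $M=M_n\sim(1-\gamma)M^*$. The Fourier transform of $t^j\e^{-\sigma^2t^2/4}$ has modulus $2\sqrt\pi\,\sigma^{-j-1}|H_j(\omega/\sigma)|\,\e^{-\omega^2/\sigma^2}$, where $H_j$ is the Hermite polynomial. By \eqref{eq:hermite} this is at most $C^{j+1}\sqrt{j!}\,\rho_{\mathcal N}(\omega)$. Since $j!\le n^j$ for $j\le n$, we obtain
\[
h_{u,a}=C^{-n}n^{-|a|/2}\varphi_{u,a}\in\B_u .
\]
By Lemma~\ref{lem:det} and Markov's inequality, $|\Delta|\ge\e^{-Mn\sqrt{\log n}}$ with probability $1-o(1)$. In view of \eqref{eq:Lambda}, Lemma~\ref{lem:dict} applies to the $h_{u,a}$ with $L=M$ and
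\[
Z=\Lambda_n+O\big(Mn\sqrt{\log n}\big)=(1+o(1))\Lambda_n .
\]
There are at least $cd^k$ families of $K$ disjoint $q$-sets, and $(CM)^M=\e^{o(\Lambda_n)}$. So the success probability is at most $o(1)+\exp((1+o(1))\Lambda_n-k\log d)$. It tends to zero by \eqref{eq:balance}.
\end{proof}

\subsection{Features with polynomial tails}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:poly}]
We use the $d$ families $U=\{\{j\}\}$, $j\in[d]$.

Let $s>3/4$. Choose a real $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. For integers $|l|\le M^4$, the Fourier transform of $\chi(M^3t-l)$ is bounded by $CM^{6s}\rho(\omega)$. Hence
\[
h_l(x)=cM^{-6s}\chi(M^3x_j-l)\in\B_{\{j\}} .
\]
With probability $1-O(1/M)$, the numbers $x_j^{(m)}$ lie in $[-M,M]$ and are more than $2M^{-3}$ apart. In that case some submatrix of $(h_l(x^{(m)}))$ is $cM^{-6s}$ times a permutation matrix of size $M$. Lemma~\ref{lem:dict} bounds the success probability by $O(1/M)+M^{CM}/d$. This tends to zero for $M\sim c\log d/\log\log d$ with $c$ small.

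Now let $1/2<s<3/4$. Apply Theorem~\ref{thm:salem} with $\beta=2s-1$. Let $F$ be the distribution function of the resulting measure $\vartheta$, which is supported on $E\subseteq[0,\frac12]$. The function $g(t)=c\,(F(t)-F(t-1))$ is continuous and compactly supported, and
\[
|\hat g(\omega)|=c\,|\hat\vartheta(\omega)|\,\frac{|1-\e^{-\im\omega}|}{|\omega|}\le cC(1+|\omega|)^{-2s} .
\]
It is not constant on $[0,1]$. Thus $g(x_j)\in\Cd$ if $c$ and $\eps_0$ are small.

The function $g$ is locally constant outside $E'=E\cup(E+1)$. Let $J(t)$ be the least integer $l\ge1$ with $\operatorname{dist}(t,E')>2^{-l}$. On $\{J=l\}$ the function $g$ takes at most $2^{l+1}$ values, one for each sufficiently long gap of $E'$. Moreover $\P(J(x_j)>l)\le C2^{-cl}$. By Chebyshev's inequality, $\sum_mJ(x_j^{(m)})\le C_1M$ with probability $1-O(1/M)$.

At most $2^{C_1M}$ tuples of $M$ positive integers satisfy this bound, and each allows at most $2^{(C_1+1)M}$ data vectors. So with probability $1-O(1/M)$ the data lie in a fixed set of cardinality at most $\e^{CM}$. Lemma~\ref{lem:count}, with the counting measure of this set, bounds the success probability by $O(1/M)+\e^{CM}/d$. This tends to zero for $M\sim c\log d$ with $c$ small.
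\end{proof}

\section{Upper bounds}\label{sec:up}
Fix $\eta\in(0,1)$ and put $R=\sqrt{2kB/\eta}$. Call a variable $j$ \emph{tame} if $|x_j^{(m)}|>R$ for at most $\eta M$ nodes. A \emph{candidate} is a function $g\in\Cd$ that interpolates the data and for which all variables in $S(g)$ are tame. We use the following estimator.
\begin{quote}
Among all candidates choose one with the least number of variables, and return its index set.
\end{quote}
Ties are broken by a fixed order of the index sets, and the output is fixed arbitrarily if there is no candidate. The functions in $\Cd$ with a given index set form a compact set under locally uniform convergence, so the estimator is measurable. It does not use $\mu$.

\begin{lemma}\label{lem:local}
As $M\to\infty$, the error probability is at most $o(1)+\P\big(S(f)\not\subseteq S(g)\text{ for some candidate }g\big)$.
\end{lemma}
\begin{proof}
Write $S=S(f)$. Since $\P(|x_j|>R)\le\eta/2$, the function $f$ is a candidate with probability $1-o(1)$. If in addition every candidate uses all of $S$, then the chosen candidate $g$ has $S(g)=S$.

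By uniform H\"older continuity, $[0,1]^S$ splits into a bounded number of cubes on which every such difference $f-g$ oscillates by at most $\sqrt\eps/2$. With probability $1-o(1)$ each cube contains some $x_S^{(m)}$, and then $\|f-g\|_2\le\sqrt\eps/2$. It follows that $g_u\ne0$ for $u\in U(f)$, and that $f_u\ne0$ for $u\in U(g)$. So $U(f)$ and $U(g)$ have the same downward closure. Being anti downward closed, they coincide.
\end{proof}

Let $i\in S=S(f)$. Call a Borel set $\Omega\subseteq[-R,R]^S$ \emph{$L$-regular for $(f,i)$} if
\[
\big|\{x_i:\ x_S\in\Omega,\ f(x)\in I\}\big|\le L|I|
\]
for every interval $I$ and every fixed $x_{S\setminus\{i\}}$. For an admissible family $W$ with union $S'$, consider the $\delta$-covering number of $\sum_{v\in\underline W}\B_v$ in $C([-R,R]^{S'})$. Let $\mathcal N(\delta)$ be its maximum over $W$.

\begin{lemma}\label{lem:exclude}
Suppose that every pair $(f,i)$ has an $L$-regular set of probability at least $p$, where $L$ and $p$ are constants and $p'=p-(k+1)\eta>0$. Then for all $\delta>0$ the error probability is at most
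\[
o(1)+Cd^k\,2^M\,\mathcal N(\delta)\,(C\delta)^{p'M} .
\]
\end{lemma}
\begin{proof}
Fix one of the at most $k$ variables $i\in S$, and its regular set $\Omega$. With probability $1-o(1)$, at least $(p-\eta)M$ nodes satisfy $x_S\in\Omega$. Suppose that a candidate $g$ has index set $W$ and variable set $S'\not\ni i$. Let $g'$ be a centre of the covering for $W$ within distance $\delta$ of $g$. By tameness, at least $p'M$ nodes satisfy
\[
x_S\in\Omega,\qquad x_{S'}\in[-R,R]^{S'},\qquad|f(x)-g'(x_{S'})|\le\delta .
\]
For fixed $g'$, one node does so with probability at most $2L\delta B(2R)^{2k}$. To see this, bound $\mu_{S\cup S'}$ by $B$ and integrate first over $x_i$, on which $g'$ does not depend. Take a union bound over the at most $Cd^k$ families $W$, the centres and the $2^M$ subsets of nodes, and apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{Gaussian features}
\begin{lemma}\label{lem:gaussup}
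Let $\rho=\rho_{\mathcal N}$.
\begin{enumerate}
\item[(i)] There is a constant $L$ such that every pair $(f,i)$ has an $L$-regular set of probability at least $1-\eta$.
\item[(ii)] For $\delta_n=C^nn^{-n/2}$ with a suitable $C$, we have $\log\mathcal N(\delta_n)\le\frac12M_nn\log n-\Lambda_n+O(M_nn)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We claim that there is $\tau>0$ such that, for all pairs $(f,i)$,
\[
\big|\{x\in[-R,R]^{S}:|\partial_if(x)|\le\tau\}\big|\le\eta/(2B) .
\]
Otherwise there are counterexamples with $\tau\to0$. After relabelling and passing to a subsequence, they have the same $S$ and $i$. They extend to entire functions that are uniformly bounded on compact sets. By Montel's theorem a further subsequence converges locally uniformly, together with its derivatives. The limit $f$ satisfies \eqref{eq:var}, so the analytic function $\partial_if$ vanishes only on a null set. Hence the measure of $\{|\partial_if|\le t\}\cap[-R,R]^S$ tends to zero with $t$, a contradiction.

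The set $\Omega=\{x\in[-R,R]^S:|\partial_if|>\tau\}$ therefore has probability at least $1-\eta$. We also have a uniform bound $|\partial_i^2f|\le C_1$. Split $[-R,R]$ into a bounded number of intervals of length at most $\tau/(2C_1)$. If such a segment of a line in direction $x_i$ meets $\Omega$, then $|\partial_if|\ge\tau/2$ on all of it. The preimage of $I$ in that segment has length at most $2|I|/\tau$. This proves regularity.

(ii) The Taylor coefficients of $g\in\B_v$ satisfy $|c_a|\le\int|\omega^a|\rho_v(\omega)\dx\omega/a!\le\sigma^{|a|}/\sqrt{a!}$. Since $n^j/j!\le\e^n$ for all $j$,
\[
|c_a|R^{|a|}\le\e^{qn/2}\big(\sigma R/\sqrt n\big)^{|a|} .
\]
For large $n$, the terms with $|a|>n$ thus contribute at most $C^nn^{-n/2}$ on the cube. For $|a|\le n$, round $c_aR^{|a|}$ to a multiple of $n^{-n/2}$. This leaves at most $C^nn^{(n-|a|)/2}$ possible values, and the total error is at most $\delta_n$.

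The family $\underline W$ contains at most $K$ sets of size $q$. Their contribution to $\log\mathcal N(\delta_n)$ is at most
\[
\frac K2\sum_{|a|\le n}(n-|a|)\log n+O(M_nn)=\tfrac12M_nn\log n-\Lambda_n+O(M_nn).
\]
The smaller sets have $O(n^{q-1})$ coefficients and contribute $O(n^q\log n)=O(M_nn)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gauss}]
Let $M=M_n\sim(1+\gamma)M^*$. Apply Lemma~\ref{lem:exclude} with $\delta=\delta_n$ and $p'=1-(k+2)\eta$. By Lemma~\ref{lem:gaussup}, the logarithm of the second term is at most
\[
k\log d-\Lambda_n+\tfrac12(k+2)\eta\,Mn\log n+O(Mn)\le k\log d-\big(1-2(k+2)\eta-o(1)\big)\Lambda_n ,
\]
where we used $Mn\log n\le4\Lambda_n$. If $\eta$ is small in terms of $\gamma$ and $k$, this tends to $-\infty$ by \eqref{eq:balance}.
\end{proof}

\subsection{Features with polynomial tails}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:poly}]
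Let $s>3/4$, which is exactly the condition $\omega\rho(\omega)\in L_2(\R)$. The restriction of $f$ to a line in direction $x_i$ has the form
\[
\varphi(t)=\text{const}+\int\alpha(\omega)\e^{\im\omega t}\rho(\omega)\dx\omega,\qquad|\alpha|\le K2^q .
\]
By Plancherel's theorem, $\varphi$ is locally absolutely continuous and $\|\varphi'\|_{L_2(\R)}\le C_1$.

Let $A_0$ be the Borel set of those $t\in[0,1]$ with $\varphi(t')\ne\varphi(t)$ for all $0\le t'<t$. The function $\varphi$ maps $A_0$ bijectively onto the interval $\varphi([0,1])$, whose length we call $\ell$. The area formula gives $\int_A|\varphi'|=|\varphi(A)|$ for Borel sets $A\subseteq A_0$. Put $\tau=\sqrt\eps/2$ and $A_1=A_0\cap\{|\varphi'|\ge\tau\}$. Then
\[
|A_1\cap\varphi^{-1}(I)|\le|I|/\tau\qquad\text{and}\qquad\ell-\tau\le\int_{A_1}|\varphi'|\le C_1|A_1|^{1/2} .
\]
So the sets $A_1$ on all lines through $[0,1]^S$ form a $(1/\tau)$-regular set $\Omega$. By \eqref{eq:var}, the mean of $\ell^2$ over these lines is at least $\eps$. The triangle inequality in $L_2$ then gives $|\Omega|\ge\eps/(4C_1^2)$.

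We may thus take $p=b\eps/(4C_1^2)$ and $\eta=p/(2k+2)$. By uniform H\"older continuity, $\log\mathcal N(\delta)\le\delta^{-C_2}$ for small $\delta$. With $\delta=M^{-1/C_2}$, Lemma~\ref{lem:exclude} bounds the error probability by
\[
o(1)+\exp(k\log d+CM-cM\log M).
\]
This tends to zero if $M$ is a large multiple of $\log d/\log\log d$.

For $s<3/4$ we argue directly, with any fixed $\eta$. For each admissible $W$, cover $\sum_{v\in\underline W}\B_v$ on the unit cube by a bounded number of its members $g'$, to uniform accuracy $\sqrt\eps/2$. Suppose that the union $S'$ of $W$ omits some $i\in S$. Then $\|f-g'\|_2^2\ge\eps$ by \eqref{eq:var}. Since $f-g'$ is uniformly bounded, with probability at least $c$ a node has $x_{S\cup S'}$ in the unit cube and $|f(x)-g'(x)|>\sqrt\eps/2$. One such node rules out all functions near $g'$. By Lemma~\ref{lem:local} the error probability is at most $o(1)+Cd^k(1-c)^M$, which tends to zero if $M$ is a large multiple of $\log d$.
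\end{proof}

\section{Sensitivity analysis by ANOVA-boosting}\label{sec:boost}
In this section $q,K\ge2$, $\rho=\rho_{\mathcal N}$ and $\mu=\nu^{\otimes d}$, where $\nu$ is uniform on $[0,1]$ or standard normal. We write $\langle y,y'\rangle_\X=\frac1M\sum_my_m\overline{y'_m}$, identify functions with their vectors of values, and denote arithmetic means by $\av$.

We recall \cite[Algorithm~1]{PW}. For each $q$-set $w$ it draws a set $\I_w$ of $r$ frequencies supported on $w$ from $\rho_w$, so $N=r\binom dq$ in total. With $\A=(e_\omega(x^{(m)}))_{m,\omega}$ and $\G=\A\A^*$ it computes $\mathbf a=\A^*(\G+\lambda\mathbf I)^{-1}\f$. It estimates the variance of the term $w$ by $\hat\sigma_w^2$, where
\[
\hat\sigma_w=\|g_w\|_\X,\qquad g_w=\sum_{\omega\in\I_w}a_\omega e_\omega^\MC,\qquad
e_\omega^\MC(x)=\frac1M\sum_{m=1}^M\prod_{i\in w}\big(\e^{\im\omega_ix_i}-\e^{\im\omega_ix_i^{(m)}}\big).
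\]
The first pass discards the sets whose estimate, possibly divided by the sample variance of $\f$, is below a threshold. It then inserts the $(q-1)$-sets that lie in no retained set. Later passes insert only smaller sets. Here we follow the descending order of the text and the worked example in \cite{PW}; the loop index in the printed pseudocode runs upwards.

\begin{theorem}\label{thm:boost}
Let $r\ge1$, $\lambda\ge0$ and $M\to\infty$ be deterministic sequences indexed by $d$.
\begin{enumerate}
\item[(a)] There are $c,C>0$ such that, if $M\le c(d/\log d)^q$, then $\max_w\hat\sigma_w\le CMd^{-q}\|\f\|_\X$ with probability tending to one.
\item[(b)] For every $L\ge1$ there are $\eps,c>0$ and a function $f\in\Cd$, all independent of $d$, $r$, $\lambda$ and $M$, with the following property. The index set is $U(f)=\{u,v\}$, where $u$ and $v$ are disjoint, $|u|=q$ and $|v|=q-1$. If $M\le Ld^{q-1}$ and $d$ is large, then with probability at least $0.9$,
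\[
\hat\sigma_{v\cup\{j\}}>\hat\sigma_u\qquad\text{for at least $cd$ indices }j\notin v .
\]
\item[(c)] Let $M/d^{q-1}\to\infty$, $M\le d^q$ and $\lambda=N\sqrt{M/d^{q-1}}$. For every $f\in\Cd$ independent of $d$, with probability tending to one, the $q$-sets in $U(f)$ have larger $\hat\sigma_w$ than all other $q$-sets.
\end{enumerate}
\end{theorem}

In the range of (a), a fixed threshold discards every set of order $q$ for any fixed $f\in\Cd$. On the event in (b), every threshold, even one chosen from the data, either discards $u$ or retains a superset of $v$. In the first case $u$ is lost, and in the second $v$ is never inserted. Either way the output differs from $U(f)$.

For the proof, let $Th(t)=\int\kappa(t-t')h(t')\nu(t')\dx t'$. This operator on $L_2(\nu)$ is self-adjoint, and $\langle Th,h\rangle_\nu=\int|\widehat{h\nu}|^2\rho>0$ for $h\ne0$. The function $T1$ is analytic, takes values in $(0,1]$ and vanishes at infinity. Hence $\operatorname{Var}_\nu(T1)>0$, and this is what creates the false interactions in (b).

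Fix a real $h\ne0$ with $|h|\le1$ that is supported in $[0,1]$ and orthogonal to $1$ and $T1$. Then $\psi=Th$ belongs to the univariate ball $\B_{\{1\}}$ and has mean zero. It is not constant on $[0,1]$, because $\langle\psi,h\rangle_\nu>0$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gram}
There are $c,c_0\in(0,1]$ such that, for $M\le c(d/\log d)^q$, the event $\mathcal E=\{\G\succeq c_0N\mathbf I\}$ has probability tending to one.
\end{lemma}

\begin{lemma}\label{lem:av}
Let $H$ and $\chi$ be bounded real functions.
\begin{enumerate}
\item[(i)] If $H(x_w)$ has mean zero in each variable, then $\E|\langle e_\omega^\MC,H\rangle_\X-\langle e_\omega,H\rangle_\mu|^2\le C/M$ for all $\omega$ supported on $w$.
\item[(ii)] If $|v|=q-1$ and $H_j(x)=H(x_v)\chi(x_j)$, then
\[
\E\,\Big\|\av_{j\notin v}\ \av_{\omega\in\I_{v\cup\{j\}}}\langle H_j,e_\omega\rangle_\mu\,e_\omega-\langle\chi,T1\rangle_\nu\,T^{\otimes v}H\Big\|_\X^2\le C/d .
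\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The empirical inner product is the mean of the bounded kernel $H(x)\prod_{i\in w}(\e^{\im\omega_ix_i}-\e^{\im\omega_ix_i'})$ over all pairs of nodes. For distinct nodes its expectation is $\langle e_\omega,H\rangle_\mu$, because all other terms of the expanded product omit some $x_i$. Bias and variance are therefore $O(1/M)$.

(ii) Fix a node $x$ and condition on $x_v$. The inner means are bounded and independent for different $j$. Averaging one of them over the frequencies gives $T^{\otimes v}H(x_v)\,T\chi(x_j)$, and $\E\,T\chi(x_j)=\langle\chi,T1\rangle_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Put $\mathbf Q=(N+\lambda)(\G+\lambda\mathbf I)^{-1}$, $z=\mathbf Q\f$ and $\theta=rM/(N+\lambda)$. Since $|e_\omega^\MC|\le2^q$,
\begin{equation}\label{eq:gw}
g_w=\theta\av_{\omega\in\I_w}\langle z,e_\omega\rangle_\X\,e_\omega^\MC,\qquad
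\hat\sigma_w\le2^q\theta\av_{\omega\in\I_w}|\langle z,e_\omega\rangle_\X|\le2^q\theta\|z\|_\X .
\end{equation}
On $\mathcal E$ we have $\|\mathbf Q\|\le1/c_0$. As $\theta\le M/\binom dq$, this proves (a).

\smallskip
(b) Constants may now depend on $L$. Put $\Psi=\psi^{\otimes v}$ and $f=\Psi+\delta\psi^{\otimes u}$, with a small $\delta\in(0,1]$ to be fixed. On $\mathcal E$, the vector $z'=\mathbf Q\Psi$ satisfies $\|z-z'\|_\X\le\delta/c_0$. We have $\langle\Psi,e_\omega\rangle_\mu=0$ unless the support of $\omega$ contains $v$, which holds for at most $rd$ features. Hence
\begin{equation}\label{eq:energy}
\E\langle\G\Psi,\Psi\rangle_\X=M\,\E\sum_\omega|\langle\Psi,e_\omega\rangle_\X|^2\le N+Mrd\le CN .
\end{equation}
Also $\|\Psi\|_\X$ converges in probability to a positive constant. By Markov's inequality and the Cauchy--Schwarz inequality, with probability at least $0.95-o(1)$ the event $\mathcal E$ holds and
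\[
\langle z',\Psi\rangle_\X\ge\frac{(N+\lambda)\|\Psi\|_\X^4}{\langle(\G+\lambda\mathbf I)\Psi,\Psi\rangle_\X}\ge c_1 .
\]
Then $|\langle z,\Psi\rangle_\X|\ge c_1/2$, provided that $\delta\le c_0c_1/2$.

Apply both parts of Lemma~\ref{lem:av} with $\chi=T1-\E\,T1$ and $H_j=h^{\otimes v}\chi(x_j)$. These functions are bounded by one and have mean zero in each variable. With \eqref{eq:gw} we obtain
\[
\av_{j\notin v}\hat\sigma_{v\cup\{j\}}\ge\Big|\av_{j\notin v}\langle g_{v\cup\{j\}},H_j\rangle_\X\Big|
=\theta\,\big|\operatorname{Var}_\nu(T1)\,\langle z,\Psi\rangle_\X+o_\P(1)\big| .
\]
So with probability at least $0.95-o(1)$ this mean is at least $2c_2\theta$, where $c_2>0$ does not depend on $\delta$. Each of its terms is at most $C\theta$. Thus at least $cd$ of them are at least $c_2\theta$.

It remains to bound $\hat\sigma_u$. Since $\mathbf Q$ commutes with $\G$, on $\mathcal E$ we have
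\[
M\sum_\omega|\langle z',e_\omega\rangle_\X|^2=\langle\G z',z'\rangle_\X\le c_0^{-2}\langle\G\Psi,\Psi\rangle_\X .
\]
Permuting the variables outside $v$, in both nodes and features, preserves their joint law and leaves $\mathcal E$ and $z'$ unchanged. So all $q$-sets disjoint from $v$ contribute equally in expectation. For large $d$ they make up at least half of all $q$-sets. Now \eqref{eq:energy} gives
\[
\E\Big[\mathbf 1_{\mathcal E}\av_{\omega\in\I_u}|\langle z',e_\omega\rangle_\X|^2\Big]\le C/M .
\]
By \eqref{eq:gw}, $\hat\sigma_u\le2^q\theta(\delta/c_0+o_\P(1))$. Requiring also $\delta\le2^{-q-1}c_0c_2$ proves (b).

\smallskip
(c) Write $\lambda=\ell N$, so that $\ell\to\infty$. Put $\mathbf Q_0=\lambda(\G+\lambda\mathbf I)^{-1}$. This matrix is a contraction, and $\mathbf Q=(1+1/\ell)\mathbf Q_0$. For a $q$-set $w$, let $F_w$ be the ANOVA term of $f$ with respect to $\mu$. It is nonzero exactly when $w\in U(f)$. Put $F=\sum_wF_w$. We first show that $\|z-F\|_\X\to0$ in probability.

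As in \eqref{eq:energy},
\[
\E\|F-\mathbf Q_0F\|_\X^2\le\E\langle\G F,F\rangle_\X/\lambda\le C(N+Mr)/\lambda\le C/\ell .
\]
The remainder $f-F$ is a fixed finite sum of bounded functions of $q-1$ variables. Since $T$ is self-adjoint and injective, the functions $T^{\otimes v}H$ with bounded $H$ are dense in $L_2(\nu^{\otimes v})$. Fix $t>0$. Lemma~\ref{lem:av}(ii) with $\chi=1$ gives a vector $\mathbf c$ of squared Euclidean norm at most $C_t/(rd)$ such that $\|f-F-\A\mathbf c\|_\X\le t$ with probability tending to one. Since $\|\mathbf Q_0\A\|^2\le\lambda$,
\[
\|\mathbf Q_0\A\mathbf c\|_\X^2\le C_t\lambda/(Mrd)\le C_t/\ell .
\]
As $t$ was arbitrary, $\|\mathbf Q_0(f-F)\|_\X\to0$ in probability, and the claim follows.

For $w\notin U(f)$ and $\omega\in\I_w$ we have $\langle F,e_\omega\rangle_\mu=0$. By the inequalities of Hoeffding and Jensen, $\av_{\omega\in\I_w}|\langle F,e_\omega\rangle_\X|$ has $p$-th moment $O(M^{-p/2})$ for each fixed $p\geq1$. Take $p>2q$ and use $M\ge d$. A union bound and \eqref{eq:gw} give $\max_{w\notin U(f)}\hat\sigma_w=o_\P(\theta)$.

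For a $q$-set $w\in U(f)$, Lemma~\ref{lem:av}(i) gives
\[
C\hat\sigma_w\ge|\langle g_w,F_w\rangle_\X|=\theta\Big(\av_{\omega\in\I_w}Y_\omega+o_\P(1)\Big),\qquad Y_\omega=|\langle F_w,e_\omega\rangle_\mu|^2 .
\]
The function $\omega\mapsto Y_\omega$ is analytic and not identically zero, so it is almost surely positive. If $\av Y_\omega\le t$, then at least half of the $Y_\omega$ are at most $2t$. Hence $\P(\av Y_\omega\le t)\le2\,\P(Y_\omega\le2t)$, uniformly in $r$. Thus $\hat\sigma_w/\theta$ is bounded away from zero in probability, which proves (c).
\end{proof}

\begin{remark}
The polynomial sample size in (b) is avoidable without an exhaustive search over index sets. In the spirit of marginal screening \cite{FL}, rank the $q$-sets by $\tilde\sigma_w^2=\av_{\omega\in\I_w}|\langle\f,e_\omega^\MC\rangle_\X|^2$. Each inner product has mean $\langle F_w,e_\omega\rangle_\mu+O(1/M)$ and changes by $O(1/M)$ if one node is replaced. The inequalities of McDiarmid and Jensen give $\E\exp(cM\tilde\sigma_w^2)\le C$ for $w\notin U(f)$. The maximum of $\tilde\sigma_w^2$ over these sets is therefore $O_\P(\log d/M)$, whereas $\tilde\sigma_w^2=\av Y_\omega+o_\P(1)$ for $w\in U(f)$. For fixed $f$, this ranking is correct with probability tending to one as soon as $M/\log d\to\infty$.
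\end{remark}

\subsection*{Conclusion and outlook}
With exact data, the feature density decides how many samples are needed to find the ANOVA index set. For fixed $K$ and $q$ the order is $(\log d/\log\log d)^{q/(q+1)}$ in the Gaussian case, $\log d/\log\log d$ for $s>3/4$, and $\log d$ for $1/2<s<3/4$. These bounds limit every possible improvement of the selection step. Our estimator attains them by exhaustive search in exact arithmetic and is not meant as a practical method. We have not treated the endpoint $s=3/4$, nor the sample size needed by the algorithm of \cite{PW} for dependent inputs.

\appendix
\section{A remaining proof and known results}\label{app}
\subsection*{Proof of Lemma~\ref{lem:gram}}
Choose disjoint blocks $J_1,\dots,J_q\subseteq[d]$ of size $d'=\lfloor d/q\rfloor$. Put $\mathbf D_j=\operatorname{diag}(\psi(x_j^{(m)}))_m$ and
\[
\mathbf P_0=\mathbf 1\mathbf 1^\top,\qquad\mathbf P_l=\frac1{d'}\sum_{j\in J_l}\mathbf D_j\mathbf P_{l-1}\mathbf D_j,\quad l=1,\dots,q .
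\]
Each diagonal entry of $\mathbf P_l$ is a product of $l$ empirical means of $\psi^2$. By Hoeffding's inequality, all these entries lie in $[c_1,1]$ with probability $1-o(1)$.

Given $\mathbf P_{l-1}$, the summands of $\mathbf P_l$ are independent, positive semidefinite and of norm at most $\|\mathbf P_{l-1}\|/d'$. Since $\psi$ has mean zero, their sum has expectation $(\E\psi^2)\operatorname{diag}\mathbf P_{l-1}$. The second bound of Theorem~\ref{thm:chernoff} gives
\[
\|\mathbf P_l\|\le6+C\|\mathbf P_{l-1}\|\log d/d
\]
with probability $1-o(1)$. Starting from $\|\mathbf P_0\|=M$, we get $\|\mathbf P_{q-1}\|\le C+Cc\,d/\log d$. If $c$ is small, the first bound of Theorem~\ref{thm:chernoff} then gives $\mathbf P_q\succeq c_2\mathbf I$ with probability $1-o(1)$.

Since $\psi\in\B_{\{1\}}$, all points $t_m$ and coefficients $\beta_m$ satisfy $|\sum_m\beta_m\psi(t_m)|^2\le\int|\sum_m\beta_m\e^{\im\omega t_m}|^2\rho(\omega)\dx\omega$. So the kernel $\kappa(t-t')$ dominates $\psi(t)\psi(t')$. The Schur product theorem, applied to the $q$-sets with one element in each block, yields
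\[
\bar\G:=\E[\G\mid\X]\succeq r\,d'^q\,\mathbf P_q\succeq c_3N\mathbf I .
\]
Given $\X$, the matrix $\bar\G^{-1/2}\G\bar\G^{-1/2}$ has expectation $\mathbf I$. It is a sum of independent positive semidefinite matrices of norm at most $M/(c_3N)$. By Theorem~\ref{thm:chernoff}, $\G\succeq\frac12\bar\G$ except with probability $M\e^{-c_3N/(8M)}$. This tends to zero, because $N/M$ is at least of order $\log^2d$. \qed

\subsection*{Known results}
The Hermite polynomials $H_j(t)=(-1)^j\e^{t^2}(\mathrm d/\mathrm dt)^j\e^{-t^2}$ satisfy, by \cite{In},
\begin{equation}\label{eq:hermite}
|H_j(t)|\le\sqrt{2^jj!}\;\e^{t^2/2},\qquad t\in\R .
\end{equation}

\begin{theorem}[Kahane {\cite[Chapter~17]{Ka}}]\label{thm:salem}
For $0<\beta<\frac12$ there are $c,C>0$ and a probability measure $\vartheta$ on a compact set $E\subseteq[0,\frac12]$ such that
\[
|\hat\vartheta(\omega)|\le C(1+|\omega|)^{-\beta}\quad(\omega\in\R),\qquad
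|\{t:\operatorname{dist}(t,E)\le\delta\}|\le C\delta^c\quad(0<\delta\le1).
\]
\end{theorem}
To obtain this form, take a self-similar Cantor set of dimension $\alpha\in(\beta,\frac12)$. Kahane shows that the Brownian image of its natural measure almost surely has Fourier transform $O(|\omega|^{-\alpha}\sqrt{\log|\omega|})$. By the H\"older continuity of Brownian paths, the image set has upper box dimension at most $2\alpha<1$. An affine map moves it into $[0,\frac12]$.

\begin{theorem}[Matrix Chernoff bounds {\cite[Theorem~1.1]{Tr}}]\label{thm:chernoff}
Let $\mathbf Z$ be a finite sum of independent positive semidefinite $M\times M$ matrices of norm at most $\beta$, and let $m_0=\lambda_{\min}(\E\mathbf Z)$. Then
\[
\P\big(\lambda_{\min}(\mathbf Z)\le m_0/2\big)\le M\e^{-m_0/(8\beta)},\qquad
\P(\|\mathbf Z\|\ge t)\le M2^{-t/\beta}\quad\text{for }t\ge6\|\E\mathbf Z\| .
\]
\end{theorem}

\end{document}
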